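# A Sharp Low-Speed Tuning Threshold for the Extended Kalman Filter in Sensorless Synchronous Drives

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended Kalman filter (EKF) is a standard estimator for sensorless drives, but its convergence theory requires a small initial error. This paper determines when the unmodified continuous-time filter finds an unknown rotor position. The machine is exactly modelled and turns at a constant low speed, and the initial current and speed errors are of the order of that speed. The load is arbitrary for surface-magnet machines, and light for interior-magnet and wound-rotor machines.

The tuning acts through two explicit indices, and a closed-form curve in their plane separates two behaviours. Below the curve, the filter converges except on a set of initial angles and angle variances that becomes negligible as the speed (and the load, for salient machines) tends to zero. For interior-magnet machines, a cold start then fails for exactly one angle. Above the curve, the filter has an exponentially stable false lock with the wrong sign of speed, although the drive is observable. For surface-magnet machines, the necessary and sufficient tuning rule is $\psi^2q_\theta\le\frac{1+\sqrt{13}}3(L_0^2q_s+R_s^2r_s)$.

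Finally, a small high-frequency injection in the field winding is proved to make a cold start converge from all angles but one, for every tuning. This holds in an explicit speed range that includes standstill.

## 1 Introduction

Synchronous drives need the rotor position in order to produce torque. In a sensorless drive, this position is reconstructed from currents and voltages, and the EKF has served that purpose for more than thirty years [2, 3]. When the filter is switched on, the position error can take any value. The designer therefore needs to know for which covariance matrices $\mathbf Q$ and $\mathbf R$ the filter will find the rotor.

### 1.1 State-of-the-art of EKF convergence in electric drives

Koteich, Duc, Maloum and Sandou [1] give a unified local observability condition for synchronous machines. It covers the surface and interior permanent magnet machines (SPMSM, IPMSM) and the wound rotor machine (WRSM). They test it with an EKF, and find in simulation that a high-frequency (HF) field injection makes the filter converge at standstill. They also note two gaps: the theory needs a small initial error, and there is no systematic way of choosing $\mathbf Q$ and $\mathbf R$.

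The general convergence theorems for the EKF are indeed local [5, 6]. Global results exist for high-gain filters written in a uniformly observable canonical form [7], which is not the form used in drives. Ljung [8] analyses the EKF as a parameter estimator through a limiting differential equation. In drives, convergence to a wrong solution with reversed speed is a known start-up problem, treated by an added correction [3]. Tuning guidelines have been obtained by normalization and experiment [4].

Convergence from large errors has been proved for other observers, designed for the SPMSM [9, 10, 11] and for the IPMSM [12, 13]. These proofs do not apply to the EKF, whose gain comes from a Riccati equation driven by the possibly wrong estimate. To the author's knowledge, no previous result tells which tunings make the drive EKF converge from an unknown angle.

### 1.2 Paper contribution

At low speed, the error and covariance equations of the filter (14 equations for magnet machines, 20 for the WRSM) are reduced to one planar system with two parameters. Its global behaviour is then determined. This gives two results:

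- a sharp threshold on the tuning, which separates convergence from a stable false lock (Theorem 3.2 and Corollary 3.3);
- for the WRSM, convergence under field injection for every tuning, with a sharp bound on the required amplitude (Theorem 5.1).

Section 2 gives the tools for two-time-scale systems. Section 3 states the tuning theorem and derives the planar system, which is analysed in Section 4. Section 5 treats injection.

Throughout, the speed is constant, the magnetic circuit is linear, the parameters are exact and the measurements are free of noise. The filter runs in continuous time. Except for the SPMSM, the stator current is small. The bounds that define "low speed" and "light load" are proved to exist, but are not computed.

## 2 Convergence analysis of two-time-scale systems

Smooth systems of the following form are considered:

$$
\dot X=\epsilon\,[\mathcal F(X,Z)+\mathcal F_1(t,X,Z)],\qquad \dot Z=\mathcal G(X,Z)+\mathcal G_1(t,X,Z). \tag{1}
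$$

Here $X=(\phi,p)\in\mathbb S^1\times\mathbb R$, and $Z$ lies in a Euclidean space. The number $\epsilon>0$ and the perturbations depend on a parameter $\mu$. As $\mu\to0$, one has $\epsilon\to0$, and $\mathcal F_1,\mathcal G_1$ tend to zero with their first derivatives in $(X,Z)$, uniformly in $t$ and on compact sets.

For each frozen $X$, the system $\dot Z=\mathcal G(X,Z)$ is assumed to have an equilibrium $\bar Z(X)$, smooth in $X$, with a Hurwitz Jacobian. This equilibrium lies in the interior of a fixed closed set $\mathcal Z$ and attracts all of $\mathcal Z$. In the slow time $\sigma=\epsilon t$, the *reduced system* is

$$
X'=\mathcal F(X,\bar Z(X)).
$$

It is assumed to satisfy $p'>0$ on $p=0$ and to be forward complete on $\mathbb M=\mathbb S^1\times[0,\infty)$. A *sink* is an equilibrium with a Hurwitz Jacobian.

**Definition 2.1.** The reduced system is *simple* with respect to a sink if two conditions hold:

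- the circle $p=0$ lies in the basin of the sink, except for one point whose orbit tends to a hyperbolic saddle;
- both unstable branches of this saddle lie in the basin.

**Proposition 2.2.** *Let $X_0$ be a sink, $\mathcal C\subset\mathbb M$ a compact subset of its basin, and $\mathcal D\subset\mathcal Z$ compact. Let $\mathcal U$ be a sufficiently small closed ball centred at $(X_0,\bar Z(X_0))$. Call a solution captured if it eventually remains in $\mathcal U$. For small $\mu$:*

*(a) Every solution starting in $\mathcal C\times\mathcal D$ is captured, and any two captured solutions approach each other exponentially. If (1) is autonomous, they tend to an exponentially stable equilibrium, which tends to the centre of $\mathcal U$ as $\mu\to0$.*

*(b) Suppose the reduced system is simple, $Z_0\in\mathcal D$, and $p_0\ge0$ tends to zero with $\mu$. Among the solutions starting at $(\phi_0,p_0,Z_0)$, $\phi_0\in\mathbb S^1$, exactly one is not captured. It eventually stays near the saddle.*

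**Proof.** *Step 1: finite slow times.* This step is Tikhonov's argument [15]. Take initial data in a compact subset of $\mathbb M\times\mathcal Z$. In a bounded time $t$, the variable $Z$ comes close to $\bar Z(X)$ while $X$ moves by $O(\epsilon)$. The Lyapunov equation of $\partial_Z\mathcal G$ then provides a positive quadratic form $V_0$ in $Z-\bar Z(X)$. As long as $X$ stays in a compact set, it satisfies $\dot V_0\le-c_0V_0+o(1)$ with $c_0>0$.

By Gronwall's lemma, $X$ tends to the reduced solution and $Z-\bar Z(X)\to0$ on each slow interval $[\sigma_0,\sigma_1]$ with $\sigma_0>0$. The convergence is uniform in the initial data and the initial time. One may take $\sigma_0=0$ if $Z-\bar Z(X)$ tends to zero initially. The same argument applies to (1) together with its variational equation, so the derivatives with respect to the initial data also converge.

*Step 2: a quadratic form.* Let $X_1$ be a hyperbolic equilibrium of the reduced system, with Jacobian $\mathsf A$. Let $\mathsf B=\partial_Z\mathcal G$ at $(X_1,\bar Z(X_1))$, and let $\mathcal U_1$ be a small ball about this point. For two solutions in $\mathcal U_1$, with differences $\Delta X$ and $\Delta Z$, put $u=\Delta X$ and $v=\Delta Z-D\bar Z(X_1)u$. Then

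$$
\dot u=\epsilon(\mathsf Au+\partial_Z\mathcal F\,v+o_1),\qquad \dot v=\mathsf Bv+o_2 .
$$

The ratios $|o_j|/(|u|+|v|)$ are arbitrarily small when $\mathcal U_1$ and $\mu$ are small.

Choose symmetric matrices with $\mathsf A^TS_1+S_1\mathsf A\le-I$ and $\mathsf B^TS_2+S_2\mathsf B=-I$. Take $m$ large, and then $\mathcal U_1$ and $\mu$ small. This gives

$$
V=u^TS_1u+\epsilon m\,v^TS_2v,\qquad \dot V\le-\tfrac\epsilon2(|u|^2+|v|^2). \tag{2}
$$

At a sink, $V$ is positive definite, so two solutions that remain in $\mathcal U_1$ approach each other exponentially. At a saddle, $S_1$ is negative on the unstable eigenvector. Two solutions with $V<0$ cannot both remain in $\mathcal U_1$, since (2) would give $V\to-\infty$.

*Step 3: proof of (a).* Compact subsets of the basin are attracted uniformly. By Step 1, there is therefore a $\sigma_1$ such that, for small $\mu$, solutions starting in $(\mathcal C\times\mathcal D)\cup\mathcal U$ lie in the interior of $\mathcal U$ during $[\sigma_1,2\sigma_1]$. By iteration they lie there for all $\sigma\ge\sigma_1$, and Step 2 applies. In the autonomous case, the nondegenerate zero of $(\mathcal F,\mathcal G)$ persists under the perturbation. It is exponentially stable by (2).

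*Step 4: proof of (b).* Let $\mathcal U_1$ be the ball about the saddle. There is a smaller ball $\mathcal U_2$ such that, for small $\mu$, any solution that starts in $\mathcal U_2$ and leaves $\mathcal U_1$ is captured.

To see this, take a sequence of counterexamples with $\mu\to0$ and initial points tending to the centre. By Step 1, their slow exit times tend to infinity. A limit of their exit points therefore has $Z=\bar Z(X)$ and a backward reduced orbit that stays near the saddle. It lies on an unstable branch, hence in the basin, which contradicts (a).

Let $\phi_*$ be the exceptional angle of the reduced system. Its orbit is a stable branch of the saddle and is transversal to the circle $p=0$. The transported tangent of the circle therefore aligns with the unstable eigenvector.

Choose a large slow time and a small arc about $\phi_*$. By Step 1, at that time the solutions from this arc lie in $\mathcal U_2$, and $V<0$ for any two of them. At most one of them remains in $\mathcal U_1$, and the others are captured. Outside the arc, (a) applies.

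Finally, suppose all the solutions were captured. By compactness and Step 3, they would all lie in $\mathcal U$ at a common time $t$. This is impossible, since $\phi_0\mapsto\phi(t)$ has degree one. ∎

## 3 Convergence analysis of the EKF for synchronous machines

### 3.1 Machine model and filter

The model is that of [1]. Let $\mathbf e_d,\mathbf e_q,\mathbf e_f$ be the canonical basis, and let $J\mathbf e_d=\mathbf e_q$, $J\mathbf e_q=-\mathbf e_d$, $J\mathbf e_f=0$. Put

$$
L=\begin{bmatrix}L_d&0&M_f\\0&L_q&0\\M_f&0&L_f\end{bmatrix}>0,\qquad \mathfrak R=\operatorname{diag}(R_s,R_s,R_f)>0 .
$$

For magnet machines, the index $f$ is deleted. In the stationary frame, the currents $\mathcal I$ and the voltages $\mathcal V$ satisfy

$$
\frac d{dt}\Big[e^{\theta J}\big(Le^{-\theta J}\mathcal I+\psi_r\mathbf e_d\big)\Big]=\mathcal V-\mathfrak R\mathcal I,\qquad\dot\omega=0,\qquad\dot\theta=\omega .
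$$

This is a system $\dot x=f(x,\mathcal V)$ with state $x=(\mathcal I,\omega,\theta)$ and output $\mathcal I=\mathbf Cx$. With $\mathbf A=\partial_xf(\hat x,\mathcal V)$, the EKF is

$$
\dot{\hat x}=f(\hat x,\mathcal V)+P\mathbf C^T\mathbf R^{-1}(\mathcal I-\hat{\mathcal I}),\qquad
\dot P=\mathbf AP+P\mathbf A^T+\mathbf Q-P\mathbf C^T\mathbf R^{-1}\mathbf CP .
$$

A *tuning* is a pair of constant matrices

$$
\mathbf Q=\operatorname{diag}(q_s,q_s,q_f,q_\omega,q_\theta),\qquad \mathbf R=\operatorname{diag}(r_s,r_s,r_f),
$$

with $q_\theta\ge0$ and all other entries positive. The filter *converges* if $\hat x-x\to0$ exponentially, angles being taken modulo $2\pi$.

Unless otherwise stated, the rotor-frame current $I_0=e^{-\theta J}\mathcal I=i_s+i_f\mathbf e_f$ is constant, with stator part $i_s$. The excitation flux $\psi=\psi_r+M_fi_f$ is positive.

### 3.2 The tuning indices and the threshold

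The subscript $D$ denotes the $(d,f)$ block of a matrix or vector. For magnet machines, it denotes the $d$ entry. Let $\Pi_D$ be the positive definite solution of

$$
L_D^{-1}\mathfrak R_D\Pi_D+\Pi_D\mathfrak R_DL_D^{-1}+\Pi_D\mathbf R_D^{-1}\Pi_D=\mathbf Q_D .
$$

Put $K=\Pi_D\mathbf R_D^{-1}$ and $M=\mathfrak R_D+L_DK$. The equation above gives

$$
M\mathbf R_DM^T=N:=\mathfrak R_D\mathbf R_D\mathfrak R_D+L_D\mathbf Q_DL_D . \tag{3}
$$

Finally, let $N_d=1/(N^{-1})_{dd}$, $\;N_q=R_s^2r_s+L_q^2q_s$ and $\ell=(L_d-L_q)\mathbf e_d+M_f\mathbf e_f$.

**Definition 3.1 (Tuning indices).**

$$
\kappa=\frac{N_q+\psi^2q_\theta}{N_d},\qquad\chi=\ell^TKM^{-1}\mathbf e_d .
$$

Neither index depends on $q_\omega$. For magnet machines,

$$
N_d=R_s^2r_s+L_d^2q_s,\qquad\chi=\Big(1-\frac{L_q}{L_d}\Big)\Big(1-R_s\sqrt{r_s/N_d}\Big). \tag{4}
$$

The threshold is built from two functions:

$$
T(\gamma)=(3-2\chi)\gamma^2+(1+2\chi)\gamma-1,\qquad k(\gamma)=\frac{1+\gamma}{1-\gamma}+2\chi\frac{1+\gamma}\gamma .
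$$

Since $T(0)=-1$ and $T(1)=3$, the function $T$ has exactly one root $\gamma_*$ in $(0,1)$, and $T'(\gamma_*)>0$. Define

$$
\kappa_*(\chi)=\min_{\gamma_*\le\gamma<1}k(\gamma).
$$

The derivative $k'=2/(1-\gamma)^2-2\chi/\gamma^2$ changes sign at most once on $(0,1)$, from negative to positive. Substituting $2\chi=1/\gamma_*-3\gamma_*/(1-\gamma_*)$ shows that $k'(\gamma_*)$ has the sign of $3\gamma_*-1-\gamma_*^2$. It also gives

$$
\kappa_*(\chi)=\begin{cases}k(\gamma_*)=\dfrac{(1+\gamma_*)^2(1-2\gamma_*)}{\gamma_*^2(1-\gamma_*)},&\chi\le\frac{3-\sqrt5}2,\\[2mm](1+2\sqrt\chi)^2,&\chi\ge\frac{3-\sqrt5}2.\end{cases} \tag{5}
$$

A tuning is called *subcritical* if $\kappa<\kappa_*(\chi)$, or if $\kappa=\kappa_*(\chi)$ and $\chi\le0$.

Take $\omega>0$; negative speeds are symmetric. With $n=N_d/\psi^2$, the slow variables of the filter are

$$
\phi=\theta-\hat\theta,\qquad p=\omega P_{\theta\theta}/n .
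$$

Fix a number $B>0$ and a matrix $P_0\ge0$. Two kinds of initialization are considered.

- In a *bounded start*, $P(0)\ge0$, the entries of $P(0)$ other than $P_{\theta\theta}$ are bounded by $B$, and $|\mathcal I(0)-\hat{\mathcal I}(0)|+|\hat\omega(0)|\le B\omega$.
- In a *cold start*, $\hat{\mathcal I}(0)=\mathcal I(0)$, $\hat\omega(0)=0$, $\hat\theta(0)=0$ and $P(0)=P_0$. The true initial angle is arbitrary.

The phrase *at low speed and light load* means: whenever $0<\omega\le\epsilon_0$ and $|i_s|\le\epsilon_0$. The number $\epsilon_0>0$ depends on the machine, $i_f$, the tuning, $B$, $P_0$ and the compact set or tolerance in the statement.

**Theorem 3.2.**

*(i) For a subcritical tuning, there is a closed null set $\mathcal N\subset\mathbb M$ with the following property. For every compact $\mathcal C\subset\mathbb M\setminus\mathcal N$, at low speed and light load, the filter converges from every bounded start with $(\phi(0),p(0))\in\mathcal C$. Moreover, the measure of the set of angles for which a cold start fails tends to zero as $(\omega,i_s)\to0$.*

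*(ii) For a subcritical tuning with $\chi<0$, at low speed and light load, a cold start converges for all initial angles except exactly one.*

*(iii) Suppose $\kappa>\kappa_*(\chi)$, and let $\bar\gamma$ be the largest root of $k(\gamma)=\kappa$ in $(0,1)$. At low speed and light load, the filter has a false lock. This is an exponentially stable equilibrium of its error and covariance equations at which*

$$
\cos(\theta-\hat\theta)\to-\bar\gamma,\qquad\hat\omega/\omega\to-\bar\gamma\qquad\text{as }(\omega,i_s)\to0 .
$$

*It attracts every bounded start with $(\phi(0),p(0))$ in a fixed disc. Given $\vartheta>0$, if $q_\theta$ is large enough, it also attracts the cold starts from a set of angles of measure at least $\pi-\vartheta$.*

By (4), the condition $\chi<0$ holds for every tuning of an IPMSM with $L_q>L_d$. For the SPMSM, no condition on the load is needed.

**Corollary 3.3.** *For an SPMSM with $L_d=L_q=L_0$, Theorem 3.2 holds for arbitrary voltages and currents. Conclusion (i) holds if and only if*

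$$
\rho:=\frac{\psi^2q_\theta}{L_0^2q_s+R_s^2r_s}\le\frac{1+\sqrt{13}}3\approx1.535 .
$$

*Otherwise the false lock exists, with $\bar\gamma=\rho/(2+\rho)$.*

The proofs occupy the rest of this section and Section 4.

### 3.3 Reduction to a planar system

In view of Section 5, write $\omega=\epsilon\nu$ and $p=\epsilon P_{\theta\theta}/n$. Theorem 3.2 corresponds to $\nu=1$.

**Proposition 3.4.** *The error and covariance equations of the filter have the form (1), with $\mu=(\epsilon,i_s)$. They satisfy the assumptions of Section 2, and their reduced system is*

$$
\phi'=\nu(1-\cos\phi)-\nu^2p\cos\phi\sin\phi,\qquad p'=\kappa+2\chi\nu\,p\sin\phi-\nu^2p^2\cos^2\phi . \tag{6}
$$

**Proof.** *Exact equations.* Rotate all current components by $e^{-\hat\theta J}$. This leaves $\mathbf Q$, $\mathbf R$ and $\mathfrak R$ unchanged. Put

$$
\Omega=\dot{\hat\theta},\qquad \tilde{\mathcal I}=e^{-\hat\theta J}(\mathcal I-\hat{\mathcal I}),\qquad y=e^{\phi J}I_0-\tilde{\mathcal I},
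$$

so that $y$ is the rotated current estimate. The angle derivatives of the inductance matrix are $L'=JL-LJ=\mathbf e_q\ell^T+\ell\mathbf e_q^T$ and $L''=JL'-L'J$. Those of the flux are

$$
\tau_1=L'y+\psi_r\mathbf e_q,\qquad\tau_2=L''y-\psi_r\mathbf e_d .
$$

In the rotated frame, the current part of $f(\hat x,\mathcal V)$ and the corresponding $\theta$-column of $\mathbf A$ are

$$
\hat f=L^{-1}\Big[e^{\phi J}\big(\omega J(LI_0+\psi_r\mathbf e_d)+L\dot I_0\big)+\mathfrak R\tilde{\mathcal I}-\hat\omega\tau_1\Big],\qquad a=-L^{-1}(L'\hat f+\hat\omega\tau_2). \tag{7}
$$

The term $\dot I_0$ is zero here and is kept for Section 5.

Split the rotated covariance into the block $\Pi$ of $(\mathcal I,\omega)$, the cross-covariance $c$ with $\theta$, and $P_{\theta\theta}$. Let $Q_0$ and $W$ be the $(\mathcal I,\omega)$ blocks of $\mathbf Q$ and $\mathbf C^T\mathbf R^{-1}\mathbf C$. Put $\hat\omega=\epsilon w$, $\;(\tilde{\mathcal I},-\hat\omega)=\epsilon\eta$, and

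$$
A_1=\begin{bmatrix}-L^{-1}(\mathfrak R+\hat\omega L')-\Omega J&-L^{-1}\tau_1\\0&0\end{bmatrix}.
$$

Current vectors are padded with a zero $\omega$-component where needed. The filter equations become

$$
\begin{aligned}
\dot\phi&=\omega-\Omega=\epsilon(\nu-w-c^TW\eta),\\
\dot p&=\epsilon\,(2c_\omega+q_\theta-c^TWc)/n,\\
\dot\Pi&=A_1\Pi+\Pi A_1^T+ac^T+ca^T+Q_0-\Pi W\Pi,\\
\epsilon\dot\eta&=e^{\phi J}(\omega JI_0+\dot I_0)-\hat f-\Omega J\tilde{\mathcal I}-\epsilon\Pi W\eta,\\
\dot c&=(A_1-\Pi W)c+\Pi\mathbf e_\omega+np\,a/\epsilon .
\end{aligned} \tag{8}
$$

Each of $\hat f$, $a$ and $\Omega$ is $\epsilon$ times a smooth function of the scaled variables and of $\mu$. Hence (8) has the form (1), with $Z=(\Pi,\eta,c)$.

*Fast system.* At $\mu=0$ one has $y=i_f\mathbf e_f$, $\tau_1=\psi\mathbf e_q$ and $\tau_2=-\psi\mathbf e_d$. The matrix $A_1$ becomes a constant matrix $A_0$, and

$$
\begin{aligned}
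\dot\Pi&=A_0\Pi+\Pi A_0^T+Q_0-\Pi W\Pi,\\
\dot\eta&=(A_0-\Pi W)\eta+\psi\nu L^{-1}(\sin\phi\,\mathbf e_d-\cos\phi\,\mathbf e_q),\\
\dot c&=(A_0-\Pi W)c+\Pi\mathbf e_\omega+np\,a/\epsilon ,
\end{aligned}
$$

where $a/\epsilon$ is affine in $\eta$.

The matrix $A_0$ is observable from the currents, and $Q_0>0$. By the standard Riccati theorem, every solution with $\Pi(0)\ge0$ tends to the same $\bar\Pi>0$, and $A_0-\bar\Pi W$ is Hurwitz. The cascade therefore has a unique equilibrium in $\mathcal Z=\{\Pi\ge0\}$, which attracts $\mathcal Z$. Its Jacobian is block triangular and Hurwitz. The matrices $A_0$, $Q_0$ and $W$ split into a $D$ block and a $(q,\omega)$ block, and so does $\bar\Pi$.

*Fast equilibrium.* The $D$ block of $A_0-\bar\Pi W$ is $-L_D^{-1}M$. The equation for $\eta$ gives

$$
\eta_q=0,\qquad w=\nu\cos\phi,\qquad\eta_D=\psi\nu\sin\phi\,M^{-1}\mathbf e_d,\qquad\hat f/\epsilon=-K\eta_D .
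$$

By (7), it follows that

$$
a/\epsilon=\psi\nu L^{-1}(\cos\phi\,\mathbf e_d+\chi\sin\phi\,\mathbf e_q).
$$

Thus $c_D=np\,\psi\nu\cos\phi\,M^{-1}\mathbf e_d$, and (3) yields

$$
c^TW\eta=\nu^2p\cos\phi\sin\phi,\qquad c_D^T\mathbf R_D^{-1}c_D=n\nu^2p^2\cos^2\phi .
$$

For the $(q,\omega)$ block, put $b=\psi/L_q$ and $h=R_s/L_q+\bar\Pi_{qq}/r_s$. The algebraic Riccati equation reads

$$
\bar\Pi_{q\omega}^2=r_sq_\omega,\qquad b\bar\Pi_{\omega\omega}=-h\bar\Pi_{q\omega},\qquad r_sh^2+2b\bar\Pi_{q\omega}=N_q/L_q^2 .
$$

The $\omega$ and $q$ rows of $\dot c=0$ give, in turn,

$$
c_q=-\frac{r_sh}b,\qquad c_\omega=\frac{r_sh^2}{b^2}+\frac{\bar\Pi_{q\omega}}b+np\,\nu\chi\sin\phi .
$$

Hence $2c_\omega-c_q^2/r_s=N_q/\psi^2+2np\,\nu\chi\sin\phi$. Substitution in the first two lines of (8) gives (6).

Finally, $p'=\kappa>0$ at $p=0$, and the bound $p'\le\kappa+2|\chi\nu|p$ gives forward completeness. ∎

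## 4 Global analysis of the planar system

In this section, $\nu=1$. The *true lock* $X_0=(0,\sqrt\kappa)$ is a sink of (6), with eigenvalues $-\sqrt\kappa$ and $-2\sqrt\kappa$.

**Proposition 4.1.** *Let $\kappa>0$ and $\chi\in\mathbb R$.*

*(a) In the subcritical case, the basin of $X_0$ has full measure in $\mathbb M$ and in the circle $p=0$.*

*(b) If in addition $\chi<0$, the system is simple with respect to $X_0$.*

*(c) If $\kappa>\kappa_*(\chi)$, there is exactly one other sink, and $\cos\phi=-\bar\gamma$ there.*

The main difficulty is to exclude persistent oscillations all the way up to the threshold. This is done with a Lyapunov function, built in the manner of the classical criteria for Liénard equations [16].

### 4.1 Liénard form and equilibria

The line $\phi=0$ is invariant and lies in the basin. For $0<\phi<2\pi$, put

$$
z=-\cot\frac\phi2,\qquad\gamma=-\cos\phi=\frac{1-z^2}{1+z^2},\qquad G=z\gamma .
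$$

Then

$$
z'=1-pG,\qquad p'=\kappa-\frac{4\chi z}{1+z^2}\,p-\gamma^2p^2 . \tag{9}
$$

On $[-1,0]\cup[1,\infty)$ one has $z'\ge1$. So either $z\to+\infty$, or the orbit eventually stays in one of the strips

$$
U_-=\{z<-1\},\qquad U_+=\{0<z<1\}.
$$

In both strips $G>0$. Substitute $p=(1-z')/G$ in (9), and use $z\gamma_z=\gamma^2-1$. This gives

$$
z''=-g-\frac TG\,z'+\frac{E_z}E\,z'^2,\qquad g=G\,(\kappa-k(\gamma)),\quad E=\gamma(1-\gamma). \tag{10}
$$

Let $F$ and $\Gamma$ be primitives in $z$ of $T/(GE)$ and $g/E^2$, and let $Y=z'/E+F$. Then

$$
z'=E\,(Y-F),\qquad Y'=-g/E . \tag{11}
$$

The equilibria correspond to the zeros of $g$. There are at most two in each strip, since $\gamma(1-\gamma)(\kappa-k)$ is a nonzero polynomial of degree at most two. By (10), an equilibrium has trace $-T/G$ and determinant $g_z$.

In $U_-$, it is convenient to use $s=z^{-2}\in(0,1)$, which increases with $z$. With $\delta=1-4\chi$,

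$$
k=\frac{s(\delta-s)}{1-s},\qquad\kappa-k=\frac{s^2-(\delta+\kappa)s+\kappa}{1-s},\qquad T=\frac{\delta(1-s)-s(7-3s)}{(1+s)^2}. \tag{12}
$$

If there is an equilibrium in $U_-$, the quadratic has roots $0<s_b\le s_a$ with $s_as_b=\kappa$. A simple root $s_b$ gives a saddle. If $s_a<1$, then $\delta<2s_a$ gives $T<0$ at $s_a$, so the trace there is positive. Every equilibrium in $U_-$ therefore has an eigenvalue with positive real part.

### 4.2 A Lyapunov function

Suppose that $g$ changes sign from negative to positive at a point $z_a$ of one strip. Let $I_a$ be the largest interval about $z_a$, within that strip, on which $(z-z_a)g>0$ for $z\ne z_a$. Normalize $F(z_a)=\Gamma(z_a)=0$, and define

$$
\mathcal L=e^{\lambda Y}\,\Gamma(z)+\int_0^Yye^{\lambda y}\,dy .
$$

For $z\in I_a$, this function is positive, except at the equilibrium $(z,Y)=(z_a,0)$, where it vanishes.

**Lemma 4.2.** *In the subcritical case, $\lambda$ can be chosen so that $\mathcal L'>0$ whenever $z\in I_a\setminus\{z_a\}$. In $U_+$, this $\lambda$ is positive.*

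**Proof.** Put $H=F+\lambda\Gamma$. By (11),

$$
\mathcal L'=-e^{\lambda Y}\,\frac{gH}E,\qquad H_z=\frac G{E^2}\,\Delta,\qquad\Delta=\frac{(1+\gamma)T}\gamma+\lambda(\kappa-k).
$$

*The strip $U_+$.* Here $E>0$, so it suffices to obtain $\Delta<0$ except at one point.

First, $k'(\gamma_*)>0$. This is clear if $\chi\le0$. If $\chi>0$ and $k'(\gamma_*)\le0$, then $k\ge\kappa_*>\kappa$ on $(0,1)$, and $z_a$ would not exist.

It follows that $k(\gamma_*)=\kappa_*\ge\kappa>0$, and (5) gives $\gamma_*<1/2$. Then $T(1/2)>0$ gives $\chi>-1/2$, and $k'(\gamma_*)>0$ gives $\chi<1$. Choose

$$
\lambda=\frac{(1+\gamma_*)T'(\gamma_*)}{\gamma_*k'(\gamma_*)}>0 .
$$

Since $\Delta$ increases with $\kappa$, it is enough to treat $\kappa=\kappa_*$. In that case $\gamma(1-\gamma)\Delta$ has a double root at $\gamma_*$. It equals $(1-\gamma^2)T$ plus a polynomial of degree at most two. Comparing the coefficients of degrees $4$, $3$ and $0$ gives

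$$
\gamma(1-\gamma)\Delta=-(\gamma-\gamma_*)^2\Big[(3-2\chi)\gamma^2+\big(1+2\chi+2\gamma_*(3-2\chi)\big)\gamma+\frac{1+2\chi\lambda}{\gamma_*^2}\Big].
$$

The first two coefficients in the bracket are positive. So is the third when $\chi\ge0$.

When $\chi<0$, the inequality $k(\gamma_*)>0$ reads $1/(1-\gamma_*)>2|\chi|/\gamma_*$. Therefore

$$
k'(\gamma_*)>\frac{2|\chi|(1+\gamma_*)}{\gamma_*^2(1-\gamma_*)} .
$$

Also $T'(\gamma_*)=6\gamma_*+1+2\chi(1-2\gamma_*)<4$. Hence $2|\chi|\lambda<4\gamma_*(1-\gamma_*)<1$, and the third coefficient is again positive. Thus $\Delta<0$ for $\gamma\ne\gamma_*$.

*The strip $U_-$.* Here $E<0$, so $H$ must have the sign of $s-s_a$. The interval $I_a$ is $s_b<s<1$. Since $k=\kappa>0$ at $s_a$, one has $\delta>0$. Choose $\lambda=-2$. By (12),

$$
\frac\Delta2=\frac{s^2}{(1+s)^2}\Big[6+s+\frac{\delta(3+s)}{1-s}\Big]-\kappa>s^2-\kappa .
$$

Moreover, $G\,dz/E^2=(1+s)^3\,ds/(8s^2(1-s))$. Consequently

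$$
\frac{dH}{ds}>\frac{(1+s)^3}{4(1-s)}\Big(1-\frac\kappa{s^2}\Big).
$$

Both factors increase with $s$, and the first is positive. The mean of the second between $s$ and $s_a$ is

$$
1-\frac\kappa{ss_a}=1-\frac{s_b}s>0 .
$$

By Chebyshev's integral inequality, the mean of $dH/ds$ over the same interval is positive. This gives the required sign. ∎

### 4.3 Proof of Proposition 4.1

**Part (a).** *No orbit oscillates forever.* On a nonconstant orbit in a strip, $z''=-g\ne0$ at each zero of $z'$. Maxima of $z$ therefore have $g>0$, and minima have $g<0$.

Suppose that $z$ is not eventually monotone. Then $z_a$ exists and lies between consecutive extrema. Since $g$ has at most two zeros, $z$ eventually stays in $I_a$.

The crossings of $z=z_a$ with $z'>0$ have $0\le p<1/G(z_a)$, so they accumulate at some point $X_1$. By Lemma 4.2, $\mathcal L$ increases along the orbit to $\mathcal L(X_1)>0$. Thus $X_1$ is not the equilibrium, and $\mathcal L$ increases strictly along the orbit of $X_1$. By continuous dependence, $\mathcal L$ also exceeds $\mathcal L(X_1)$ on the original orbit, which is a contradiction.

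Hence $z$ has a limit in $[-\infty,\infty]$. Unless this limit is $\pm1$, the coefficient $\gamma^2$ in (9) has a positive limit, and $p$ converges. So every orbit tends to $X_0$, or tends to another equilibrium, or satisfies $z\to\pm1$.

*Other equilibria attract a null set.* If $\kappa<\kappa_*$, every equilibrium in $U_+$ has $\gamma<\gamma_*$, and so has positive trace. The equilibria in $U_-$ were treated in Section 4.1. Each of them has an eigenvalue with positive real part, and attracts a null set by the centre-stable manifold theorem.

If $\kappa=\kappa_*$ and $\chi\le0$, there is only one equilibrium in $U_+$. By Lemma 4.2, it attracts no other orbit.

*Orbits with $z\to\pm1$ form a null set.* A density function is used here, as in [17]. Let $\beta=2\kappa+6|\chi|+1$ and $\varrho=e^{\beta z}(1+p)^{-2}$. The vector field $\mathcal X$ of (9) satisfies

$$
\frac{\operatorname{div}(\varrho\mathcal X)}\varrho\ge1+p\,(-G_z-2\gamma^2-\beta G).
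$$

At $z=\pm1$ one has $G=\gamma=0$ and $G_z=-1$. The right-hand side is therefore at least $1$ on two narrow closed strips about these lines.

The points whose forward orbits stay in these narrow strips form a forward invariant set of finite $\varrho$-measure. The flow multiplies this measure by at least $e^\sigma$, so the measure is zero. The preimages of this set under the flow are also null.

The complement of the basin is thus null. It is invariant, and the flow is transversal to $p=0$. Its intersection with that circle is therefore null as well.

**Part (b).** Let $\chi<0$.

*The strip $U_+$.* The function $k$ increases from $-\infty$ to $+\infty$ on $(0,1)$. So $z_a$ exists and $I_a=(0,1)$.

Consider an orbit that enters through $z=0$. As $z\to0^+$, one has $z'\to1$, $E\sim2z^2$ and $F\sim-3/(4z^2)$. Hence $Y\sim-1/(4z^2)$, while $\Gamma=O(z^{-4})$. So $\mathcal L$ starts from the limit $\lambda^{-2}$ and increases strictly. In particular, the orbit does not tend to the equilibrium.

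Suppose it stayed in $U_+$ with $z\to1$. Along a sequence of times at which $z'\to0$, one would have $Y\sim-1/(1-z)$ and $\Gamma=O(1/(1-z))$. This would give $\mathcal L\to\lambda^{-2}$, which is impossible. The orbit therefore crosses $z=1$ and tends to $X_0$.

This also covers the points of $U_+$ with $p=0$. Indeed, Lemma 4.2 does not use the sign of $p$. The backward orbit of such a point has $p<0$ and $z'\ge1$, and $|p|$ grows at most exponentially along it. It thus comes from $z=0$.

*The strip $U_-$.* The quadratic in (12) is positive at $s=0$ and negative at $s=1$. There is exactly one equilibrium, a saddle. Maxima of $z$ lie to its left and minima lie to its right. An orbit that moves away from the abscissa of the saddle therefore never turns back.

No orbit stays in $U_-$ with $z\to-1$. In that case $\sin\phi\to1$, so $p$ would be bounded because $\chi<0$, and then $z'\to1$.

It follows that every orbit in $U_-$ tends to the saddle or to $X_0$, and that both unstable branches tend to $X_0$.

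An orbit from $p=0$ starts with $z'>0$. If it tends to the saddle, it has no maximum of $z$, so it is the left stable branch. Hence at most one point of the circle is exceptional. At least one is, because the circle is not contractible in $\mathbb M$.

**Part (c).** To the right of its minimizer on $[\gamma_*,1)$, the function $k$ has positive derivative and tends to infinity. So $\bar\gamma>\gamma_*$, $T(\bar\gamma)>0$ and $k'(\bar\gamma)>0$. Since $\gamma_z<0$ in $U_+$, the corresponding equilibrium has negative trace and positive determinant. Any other equilibrium in $U_+$ is a saddle, and $U_-$ contains no sink. ∎

### 4.4 Proof of Theorem 3.2 and Corollary 3.3

Bounded starts and cold starts have $Z(0)$ in a compact subset of $\mathcal Z$. For cold starts, $p(0)\to0$ as $\omega\to0$.

At the point $(X_0,\bar Z(X_0))$ one has $\hat x=x$, and the filter preserves this equality. By Proposition 2.2(a), every solution captured near this point approaches that exact solution exponentially. Parts (i) and (ii) now follow from Propositions 2.2, 3.4 and 4.1, with $\mathcal N$ the complement of the basin. For the statement about measure, exhaust the part of the circle that lies in the basin by compact sets.

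For (iii), apply Proposition 2.2(a) to the second sink, and recall that $w=\cos\phi$ on the slow manifold.

For the last assertion of (iii), note that $q_\theta\to\infty$ gives $\kappa\to\infty$ with $\chi$ fixed. Divide $p$ by $\sqrt\kappa$ and multiply the slow time by $\sqrt\kappa$. Then (6) becomes an $O(\kappa^{-1/2})$ perturbation of

$$
\phi'=-p\cos\phi\sin\phi,\qquad p'=1-p^2\cos^2\phi .
$$

The sink $(\pi,1)$ of this system attracts the region $\cos\phi<0$. For large $\kappa$, the sink persists and still attracts any given compact subset of that region. Proposition 2.2(a) completes the proof of the theorem.

For the SPMSM, $L'=L''=0$, and $I_0$ and $\dot I_0$ cancel from (8). The error equations are therefore independent of the input. Moreover, $\chi=0$, $\kappa=1+\rho$ and $\gamma_*=(\sqrt{13}-1)/6$. This gives $\kappa_*(0)=(4+\sqrt{13})/3$, and the corollary follows. ∎

**Remark 4.3.** In steady state the observability vector of [1] is constant, so the observability condition of [1] holds at nonzero speed. For the SPMSM, the measurements even determine the back-EMF vector, and hence $(\omega,\theta)$ globally. The false lock is thus a defect of the filter. At the false lock, a permanent innovation makes $\hat\theta$ turn at the correct speed while $\hat\omega$ has the opposite sign.

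**Remark 4.4.** Every machine has subcritical tunings. As $q_s,q_f,q_\theta\to0$ with $\mathbf R$ fixed, $(\kappa,\chi)\to(1,0)$.

On the other hand, consider an IPMSM with $L_q\ge1.25L_d$. As $q_s/r_s\to\infty$, the limits satisfy $\chi\le-1/4$ and $\kappa\ge25/16$, whereas (5) gives $\kappa_*<1.2$ for $\chi\le-1/4$. For large $q_s/r_s$, no choice of $q_\omega$ and $q_\theta$ removes the low-speed false lock.

**Remark 4.5.** Theorem 3.2 also applies at any fixed nonzero speed, if the filter is fast enough. Multiply $q_s,q_f,q_\theta$ by $\alpha^2$ and $q_\omega$ by $\alpha^4$. In the time $\alpha t$, and after rescaling $P$, this is the original tuning applied to a machine with speed $\omega/\alpha$ and resistances $\mathfrak R/\alpha$. Proposition 3.4 remains valid at $\mathfrak R=0$, so these resistances can be included in $\mu$. The conclusions then hold for large $\alpha$ in the rescaled variables, with the indices evaluated at $\mathfrak R=0$.

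## 5 Convergence analysis with field injection

Injection in the rotor of the WRSM is proposed in [1] to recover observability at standstill. Here $M_f\ne0$, and the injection is modelled by

$$
I_0(t)=i_s+i_f\mathbf e_f+\psi_h\sin(\omega_{HF}t)\,L^{-1}\mathbf e_f,\qquad\psi_h>0 .
$$

Thus only the field flux oscillates, and only the field voltage has a component proportional to $\omega_{HF}$. The filter is unchanged and contains no demodulation. Define the speed

$$
\omega_c=\frac{\psi_h}\psi\,\frac{|M_f|}{L_dL_f-M_f^2}\sqrt{\frac{N_d}{2r_s}} .
$$

**Theorem 5.1.** *Fix any tuning, any $P_0\ge0$ and any $\nu_0\in(0,1)$. There is an $\epsilon_0>0$ with the following property. If $\omega_c$, $|i_s|$ and $1/\omega_{HF}$ are at most $\epsilon_0$, and $|\omega|\le\nu_0\omega_c$, then a cold start converges for all initial angles except exactly one.*

*The range $|\omega|<\omega_c$ is sharp. Fix a ratio $|\omega|/\omega_c>1$ and take $q_\theta$ large enough. Then cold starts fail on an arc of initial angles, for all sufficiently small $\omega_c$, $|i_s|$ and $1/\omega_{HF}$.*

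**Proof.** *Averaging.* The use of averaging for signal injection follows [14]. Take $\epsilon=\omega_c$ and $\nu=\omega/\omega_c$. Define $\zeta(t)$ by

$$
\epsilon\zeta=\psi_h(L^{-1})_{df}\sin\omega_{HF}t .
$$

The mean of $\zeta^2$ is $r_s/n$.

Since $L'L^{-1}\mathbf e_f=-LJL^{-1}\mathbf e_f$, the terms containing $\dot I_0$ in (7) and (8) have two effects. They add $\epsilon\dot\zeta\,\mathbf e_q$ to $a$, and $\dot\zeta\,(e^{\phi J}-I)\mathbf e_d$ to $\dot\eta$. Both are removed by the substitution

$$
\begin{aligned}
\eta&=\eta_1+\zeta(e^{\phi J}-I)\mathbf e_d,\\
c&=c_1+np\,\zeta\,\mathbf e_q,\\
\Pi&=\Pi_1+\epsilon\zeta(\mathbf e_qc_1^T+c_1\mathbf e_q^T)+\epsilon np\,\zeta^2\mathbf e_q\mathbf e_q^T .
\end{aligned}
$$

The new equations depend on time only through $\zeta$.

At $\epsilon=0$ and $i_s=0$, the new fast equations are affine in $\zeta$. Their mean is therefore the fast system of Section 3.3. In the slow equations, the mean of $c^TW\eta$ gains the term $p\sin\phi$, and the mean of $c^TWc$ gains the term $np^2$.

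Now apply the usual near-identity averaging transformation [15], chosen to be the identity at $t=0$. Its slow component is $O(\epsilon/\omega_{HF})$ and its fast component is $O(1/\omega_{HF})$. The result has the form (1), with $\mu=(\epsilon,i_s,1/\omega_{HF})$. Its reduced system is

$$
\begin{aligned}
\phi'&=\nu(1-\cos\phi)-p(1+\nu^2\cos\phi)\sin\phi,\\
p'&=\kappa+2\chi\nu\,p\sin\phi-p^2(1+\nu^2\cos^2\phi).
\end{aligned} \tag{13}
$$

The true lock $\big(0,\sqrt{\kappa/(1+\nu^2)}\big)$ is a sink.

*System (13) is simple for $|\nu|<1$.* For $\nu=0$ this is immediate, with the saddle at $\phi=\pi$. By symmetry, it remains to treat $0<\nu<1$.

On $[\pi,2\pi)$ one has $\phi'\ge\nu(1-\cos\phi)$, so the orbit tends to the true lock. On $(0,\pi)$, the derivative $\phi'$ vanishes where $p=\nu\tan(\phi/2)/(1+\nu^2\cos\phi)$. At such points $p'=\kappa-\tilde k(\phi)$, with

$$
\tilde k(\phi)=\frac{\nu^2(1-\cos\phi)}{1+\nu^2\cos\phi}\left[\Big(1+\frac{(1+\nu^2)\cos\phi}{1+\nu^2\cos^2\phi}\Big)^{-1}-2\chi\right].
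$$

So $\phi''$ has the sign of $\tilde k-\kappa$ there.

Both factors of $\tilde k$ have positive derivative on $(0,\pi)$, and the first is positive. Also $\tilde k\to0$ at $0$ and $\tilde k\to\infty$ at $\pi$. The equation $\tilde k=\kappa$ thus has exactly one root, at which the derivative is positive. This root gives a hyperbolic saddle. Maxima of $\phi$ lie to its left and minima to its right.

Consequently, $\phi$ is eventually monotone on every orbit, and $p$ then converges. Every orbit tends to the saddle or to the true lock. As in Section 4.3, both unstable branches tend to the true lock, and exactly one point of the circle $p=0$ tends to the saddle.

Proposition 2.2(b) now gives the first assertion for each $\nu$, by comparison with an exact solution as in Section 4.4. Small variations of $\nu$ can be included in $\mu$. By compactness, one $\epsilon_0$ serves for all $|\nu|\le\nu_0$.

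*Sharpness.* Neither $\chi$ nor $\omega_c$ depends on $q_\theta$. As $\kappa\to\infty$, the rescaling of Section 4.4 turns (13) into

$$
\phi'=-p(1+\nu^2\cos\phi)\sin\phi,\qquad p'=1-p^2(1+\nu^2\cos^2\phi).
$$

For $|\nu|>1$, this system has a sink at $\phi=\pi$, whose basin contains an arc of the circle $p=0$. This persists for large $\kappa$, and Proposition 2.2(a) applies. ∎

## 6 Conclusions

The convergence of the unmodified EKF from an unknown rotor position has been studied for synchronous drives at constant low speed. The load is arbitrary for the SPMSM and light for the other machines. In this setting:

- Observability does not decide convergence. The deciding quantity is the sign of $\kappa-\kappa_*(\chi)$, which does not involve the speed covariance $q_\omega$.
- For the SPMSM, the sharp tuning rule is $\psi^2q_\theta\le\frac{1+\sqrt{13}}3(L_0^2q_s+R_s^2r_s)$.
- For the IPMSM with $L_q>L_d$, a subcritical tuning leaves exactly one failing cold-start angle. This is the least that the topology of the circle allows.
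- For the WRSM, a small HF field injection gives the same result for every tuning, on compact subsets of the range $|\omega|/\omega_c<1$.

For $\chi\ge0$ without injection, the failing angles are shown only to have a measure that tends to zero in the low-speed limit. Whether this measure is zero at a fixed speed is not settled here. Heavily loaded salient machines, reluctance and induction machines, and the sampled filter are not covered.
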